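# Optimal Designs for Linearized Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2018, Lan, Chiang, and Studer gave a closed-form expression for the mean-squared error (MSE) of the best linear estimator in Bayesian probit regression, valid for every design matrix. We determine how small this expression can be. For $M$ measurements in a fixed dimension $N$, its infimum over all designs is $(2/\pi+o(1))N^2\log^2(M)/M$, whereas a nonlinear estimator achieves $O(N^2/M)$. If the noise covariance may also be chosen, exactly one of the two logarithms disappears. For logistic regression, exactly one more appears. In both probit settings, we find the optimal error up to absolute constants for all $M\ge N\ge1$. Explicit random designs attain the bounds.

## I. Introduction

We study how accurately a vector $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_N)$ can be recovered by a linear function of the measurements

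$$\mathbf y=\operatorname{sign}(\mathbf D\mathbf x+\mathbf w). \tag{1}$$

The design matrix $\mathbf D\in\mathbb R^{M\times N}$ has rows $\mathbf d_m^T$, and the noise $\mathbf w$ is independent of $\mathbf x$. Gaussian noise $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf C_{\mathbf w})$ gives probit regression, and i.i.d. standard logistic noise gives logistic regression.

For the probit model, Lan, Chiang, and Studer [1] computed the minimum of $\mathbb E\|\mathbf x-\mathbf W\mathbf y\|^2$ over $\mathbf W$, for any $\mathbf D$ and any invertible $\mathbf C_{\mathbf w}$. In their experiments, this linear minimum MSE (L-MMSE) estimator is close to the posterior mean (PM). Since their formula is exact, a linear method can only do better through a better design. We therefore consider

$$\mathcal E(M,N)=\inf_{\mathbf D,\mathbf W}\mathbb E\|\mathbf x-\mathbf W\mathbf y\|^2 .$$

We write $\mathcal E_{\rm pr}$ for this quantity when $\mathbf C_{\mathbf w}=\mathbf I$, and $\mathcal E_{\rm cor}$ when the infimum also runs over invertible $\mathbf C_{\mathbf w}$. We write $\mathcal E_{\rm lg}$ for logistic noise.

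### A. Relevant Prior Art

*1) Estimators:* In wireless communications, the estimator of [1] is known as the Bussgang L-MMSE estimator [2]. Fesl *et al.* [3] identified cases in which it equals the PM, and optimized the pilots for a noiseless complex scalar. Ding *et al.* gave a necessary and sufficient condition for this equality [4] and observed that correlated noise can reduce the error [5]. Outside the two noise models above, uniform dither makes the mean response linear on an interval, at a logarithmic cost for Gaussian inputs; see, e.g., [6].

*2) Analytical Results:* For i.i.d. Gaussian designs with $M/N$ fixed, Taheri *et al.* [7] compare least squares with the best convex loss. The closest result on optimal designs that we know is due to Shevchenko *et al.* [8]. For the noiseless model and $M>N$, they prove that every design and linear decoder have an MSE of at least

$$\frac{(\pi/2-1)N^2}{M+(\pi/2-1)N}. \tag{2}$$

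This bound is attained asymptotically as $N\to\infty$ with $M/N$ fixed. Without noise, however, $\mathbf y$ carries no information about $\|\mathbf x\|$, so the total MSE cannot tend to zero. Noise makes consistency possible, and (2) does not tell us the resulting rate.

*3) Proof Techniques:* We expand the MSE in Hadamard powers as in [8], and our rank argument is related to the inequality of Khare [9] used there. Duality between signed measures and bounded polynomials is classical in the design of experiments for estimating a slope [10]. We also use Maurey's sampling argument [11], the differentiation formulas of M. Riesz [12] and Boas [13], and standard polynomial inequalities [14].

### B. Contributions

For fixed $N$ and $M\to\infty$, we prove that

$$\mathcal E_{\rm cor}=\Theta\Big(\frac{\log M}{M}\Big),\qquad \mathcal E_{\rm pr}\sim\frac{2N^2}{\pi}\frac{\log^2M}{M},\qquad \mathcal E_{\rm lg}=\Theta\Big(\frac{\log^3M}{M}\Big).$$

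We also determine $\mathcal E_{\rm pr}$ and $\mathcal E_{\rm cor}$ up to absolute constants for all $M\ge N$. It follows that the order $N^2/M$ in (2) is achievable exactly when $\log M=O(\log(N+1))$. The PM achieves $O(N^2/M)$ on a suitable design for all $M\ge N$, so the extra factors are caused by linearity.

## II. Limits of Linearized Regression

Throughout, $M\ge N\ge1$, logarithms are natural, and

$$L=\log(eM),\qquad \kappa=\frac{L}{\log(e+N/L)}.$$

Note that $\kappa\ge3/4$, and that $\kappa\sim\log M$ for fixed $N$. The symbol $\asymp$ denotes equality up to absolute constant factors. Norms of matrices and tensors are Frobenius norms.

### A. Probit Regression with Independent Noise

**Theorem 1.** *For all $M\ge N\ge1$, we have*

$$\mathcal E_{\rm pr}(M,N)\asymp N^2\kappa^2/M .$$

*Moreover, along any sequence of pairs $(M,N)$ with $\kappa\to\infty$,*

$$\frac{\mathcal E_{\rm pr}(M,N)}{N^2\kappa^2/M}\longrightarrow\begin{cases}2/\pi&\text{if }N/L\to0,\\ 2\pi&\text{if }N/L\to\infty.\end{cases}$$

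**Remark 1.** For fixed $N$, the following random design is asymptotically optimal. Its rows have uniform directions and norms $\sinh\frac{(2r+1)\pi}{2\omega}$, where $\omega=\frac4\pi\operatorname{arsinh}\sqrt{M/N}$ and $r=0,1,\dots$ has probability $8/(\pi(2r+1))^2$. The estimator gives the rows with odd $r$ a negative weight, which cancels the curvature of the probit link.

*Proof.* Steps 1 and 2 reduce the problem to numerical differentiation in one variable. Steps 3 to 5 solve the reduced problem.

*Step 1 (From Designs to Measures):* We first allow any $\mathbf C_{\mathbf w}$. Regard $\mathbb R^N$ as a subspace of $V=\mathbb R^{N+M}$, with orthogonal projector $\mathbf P$. We can write $y_m=\operatorname{sign}(\mathbf b_m^T\boldsymbol\xi)$, where $\boldsymbol\xi$ is standard normal in $V$, $\mathbf P\boldsymbol\xi=\mathbf x$, and $\|\mathbf b_m\|=1$. Let $\mathbf P\mathbf b_m=\rho_m\mathbf u_m$, with $\mathbf u_m\in\mathbb R^N$ a unit vector and $0\le\rho_m<1$.

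Consider any linear estimator $\sqrt{\pi/2}\sum_m\mathbf a_my_m$, and let $\varepsilon^2$ be its MSE. By [1, Cor. 3], we have $\mathbb E[y_m\mathbf x]=\sqrt{2/\pi}\,\mathbf P\mathbf b_m$ and $\mathbb E[y_my_l]=\frac2\pi\arcsin(\mathbf b_m^T\mathbf b_l)$. Hence,

$$\varepsilon^2=N-2\sum_m\mathbf a_m^T\mathbf b_m+\sum_{m,l}\mathbf a_m^T\mathbf a_l\arcsin(\mathbf b_m^T\mathbf b_l). \tag{3}$$

Write $\arcsin t=\sum_{j\ge0}\gamma_jt^{2j+1}$, where $\gamma_j=\binom{2j}{j}4^{-j}/(2j+1)$. These coefficients sum to $\pi/2$. They satisfy $\gamma_j\ge(2j+1)^{-2}$, and also $\gamma_j\ge j^{-3/2}/6$ for $j\ge1$. With $\mathbf S_j=\sum_m\mathbf a_m\otimes\mathbf b_m^{\otimes(2j+1)}$, equation (3) becomes

$$\varepsilon^2=\|\mathbf S_0-\mathbf P\|^2+\sum_{j\ge1}\gamma_j\|\mathbf S_j\|^2. \tag{4}$$

Define a signed measure and its odd moments by

$$\nu=\frac1N\sum_m(\mathbf a_m^T\mathbf u_m)\,\delta_{\rho_m},\qquad \mu_j=\int\rho^{2j+1}\,d\nu .$$

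Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^N$. Each coordinate of $\mathbf u$ has $2k$th moment $1/H_k$, where

$$H_k=\prod_{i=0}^{k-1}\frac{N+2i}{1+2i}.$$

The tensor $\mathbf U_j=\mathbb E[\mathbf u^{\otimes(2j+2)}]$ satisfies $\|\mathbf U_j\|^2=1/H_{j+1}$ and $\langle\mathbf U_j,\mathbf S_j\rangle=N\mu_j/H_{j+1}$. Also, $\langle\mathbf U_0,\mathbf P\rangle=1$. Applying Cauchy–Schwarz to each term of (4) gives

$$\varepsilon^2\ge B(\nu):=N^2\sum_{j\ge0}\frac{\gamma_j}{H_{j+1}}(\mu_j-1_{j=0})^2 .$$

For an odd function $g(\rho)=\sum_jg_j\rho^{2j+1}$, put $\|g\|_*^2=\sum_jg_j^2H_{j+1}/\gamma_j$. Another application of Cauchy–Schwarz yields

$$N|g'(0)|\le N\Big|\int g\,d\nu\Big|+\|g\|_*\,\varepsilon . \tag{5}$$

Now let $\mathbf C_{\mathbf w}=\mathbf I$. The $y_m$ are independent given $\mathbf x$, and $\mathbb E\operatorname{Var}(y_m|\mathbf x)=1-\frac2\pi\arcsin\rho_m^2\ge1-\rho_m^2$. Therefore,

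$$\varepsilon^2\ge\frac\pi2\sum_m\|\mathbf a_m\|^2(1-\rho_m^2). \tag{6}$$

If $|g(\rho)|\le\sqrt{1-\rho^2}$ on $[0,1]$, then (6) implies $N|\int g\,d\nu|\le\sqrt{2M/\pi}\,\varepsilon$. By (5), every such $g$ gives

$$\mathcal E_{\rm pr}\ge\frac{N^2g'(0)^2}{\big(\sqrt{2M/\pi}+\|g\|_*\big)^2}. \tag{7}$$

*Step 2 (From Measures to Designs):* Conversely, let $\nu=\sum_rc_r\delta_{v_r}$, with $|v_r|<1$ and $0<A=\sum_r|c_r|<\infty$. Independently for each row, draw an index $r$ with probability $|c_r|/A$ and a uniform direction $\mathbf u$. Set

$$\mathbf d_m=\frac{v_r\mathbf u}{\sqrt{1-v_r^2}},\qquad \mathbf a_m=\frac{NA}{M}\operatorname{sign}(c_r)\,\mathbf u .$$

We average (3) over these draws. The first sum has mean $N\mu_0$. The terms with $m\ne l$ have total mean $(1-\frac1M)N^2\sum_j\gamma_j\mu_j^2/H_{j+1}$. The terms with $m=l$ sum to $\pi N^2A^2/(2M)$. Some realization is at least as good as the average, so

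$$\mathcal E_{\rm pr}\le B(\nu)+\frac{\pi N^2A^2}{2M}. \tag{8}$$

*Step 3 (Moment Estimates):* Jensen's inequality for the convex function $t\mapsto\log(1+(N-1)/t)$ and a termwise comparison give

$$\Big(1+\frac{N-1}{k}\Big)^k\le H_k\le\binom{N+k-1}{k}\le e^k\Big(1+\frac{N-1}{k}\Big)^k .$$

Let $\phi(k)=k\log(e+N/k)$, which is increasing and at least $k$. Then

$$4^{-k}e^{\phi(k)}\le H_k\le e^{k+\phi(k)}. \tag{9}$$

With $\ell=\log(e+N/L)$, we have $\phi(\kappa)=(L/\ell)\log(e+\ell N/L)$. Thus,

$$L\le\phi(\kappa)\le L\Big(1+\frac{\log\ell}{\ell}\Big)\le2L. \tag{10}$$

Let $g$ be an odd polynomial of degree at most $2k-1$ with $|g|\le1$ on $[-1,1]$. Bernstein's growth inequality bounds $|g|$ by $(1+\sqrt2)^{2k-1}$ on the complex unit circle. Parseval's identity and $2k-1\le2^k$ then give

$$\|g\|_*^2\le(2k-1)^2(1+\sqrt2)^{4k}H_k\le e^{5k}H_k. \tag{11}$$

By (9), the right side is at most $e^{7\phi(k)}$. By (10), $\phi(\kappa/100)\le\frac{1+\log100}{100}\phi(\kappa)\le L/7$. Hence,

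$$\|g\|_*^2\le eM\qquad\text{if }1\le k\le\kappa/100. \tag{12}$$

*Step 4 (The Order and the Constant $2\pi$):* For $k\ge2$, the function

$$g(\rho)=(1-\rho^2)\sin\big((2k-3)\arcsin\rho\big) \tag{13}$$

is an odd polynomial of degree $2k-1$. It is admissible in (7) and has $g'(0)=2k-3$. If $\kappa\ge200$, we take $k=\lfloor\kappa/100\rfloor$, and (7) and (12) give the claimed lower bound. If $\kappa<200$, the bound follows from $\mathcal E_{\rm pr}\ge\mathcal E_{\rm cor}$ and (18) below, whose proof does not use the present step.

For the upper bound, let $n=2k-1$ and $\theta_r=(2r-1)\pi/(2n)$. The formula of M. Riesz [12, Ch. X] states that every trigonometric polynomial $p$ of degree at most $n$ satisfies

$$p'(0)=\sum_{r=1}^{2n}\frac{(-1)^{r+1}}{4n\sin^2(\theta_r/2)}\,p(\theta_r),$$

and that the absolute values of these weights sum to $n$. For $0<\lambda<1$, define $\nu$ by

$$v_r=\lambda\sin\theta_r,\qquad c_r=\frac{(-1)^{r+1}}{4n\lambda\sin^2(\theta_r/2)}. \tag{14}$$

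Then $A=n/\lambda$. Moreover, $\mu_j=1_{j=0}$ for $j<k$, and $|\mu_j|\le n\lambda^{2k}$ for $j\ge k$. Since $\sum_{j\ge1}\gamma_j<1$,

$$B(\nu)\le N^2n^2\lambda^{4k}/H_k. \tag{15}$$

For $\lambda=1/2$ and $k=\lceil\kappa\rceil$, (9) and (10) give $B(\nu)\le N^2e^{-\phi(k)}\le N^2/M$. Inequality (8) now proves the upper bound.

Next, suppose that $\kappa\to\infty$ and $N/L\to\infty$. Fix $\alpha>0$ and let $k=\lfloor\alpha\kappa\rfloor$. Then $k=o(L)$, and (9) and (10) show that $H_k=M^{\alpha+o(1)}$.

- For $\alpha<1$, the function (13) has $\|g\|_*^2=o(M)$ by (11). Thus (7) gives $\mathcal E_{\rm pr}\ge(2\pi\alpha^2-o(1))N^2\kappa^2/M$.
- For $\alpha>1$ and $\lambda=1/\alpha$, (8) and (15) give $\mathcal E_{\rm pr}\le(2\pi\alpha^4+o(1))N^2\kappa^2/M$.

Letting $\alpha\to1$ yields the constant $2\pi$.

*Step 5 (The Constant $2/\pi$):* Suppose that $N/L\to0$, so that $\kappa\sim\log M$. Both bounds use the fact that $\tanh$ maps the strip $|\operatorname{Im}t|<\pi/4$ conformally onto the unit disk.

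For the lower bound, fix $0<\lambda<1$ and let

$$g(\rho)=(1-\rho^2)\sin\big(\omega\operatorname{artanh}(\lambda\rho)\big),\qquad \omega=\frac{2\lambda}{\pi}\log M .$$

On the complex disk $|\rho|<1/\lambda$, we have $|g|\le2\lambda^{-2}e^{\pi\omega/4}$. Cauchy's estimate gives $|g_j|\le2\lambda^{2j-1}M^{\lambda/2}$. Since $H_k\le\binom{N+k-1}{k}\le\lambda^{-k}(1-\lambda)^{-N}$,

$$\|g\|_*^2\le4M^\lambda(1-\lambda)^{-N}\sum_{j\ge0}(2j+1)^2\lambda^{3j-3}=o(M).$$

As $g'(0)=\lambda\omega$, inequality (7) gives $\mathcal E_{\rm pr}\ge(2\lambda^4/\pi-o(1))N^2\log^2(M)/M$. We then let $\lambda\to1$.

For the upper bound, let $\omega>0$. For $r\ge0$, put

$$t_r=\frac{(2r+1)\pi}{2\omega},\qquad v_r=\tanh t_r,\qquad c_r=\frac{8\omega(-1)^r}{\pi^2(2r+1)^2},$$

so that $A=\omega$. The function $\tanh^{2j+1}(t)/(t^2\cos\omega t)$ has residue $1_{j=0}$ at zero. Its residues at $\pm t_r$ sum to $-c_rv_r^{2j+1}$.

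Integrate this function around the rectangle $|\operatorname{Re}t|\le\pi K/\omega$, $|\operatorname{Im}t|\le\pi/4$, and let the integer $K$ tend to infinity. The contribution of the vertical sides vanishes. On each horizontal side, $|\tanh t|\le1$, $|\cos\omega t|\ge\sinh(\pi\omega/4)$, and $\int|t|^{-2}|dt|\le4$. Consequently,

$$|\mu_j-1_{j=0}|\le\frac{4}{\pi\sinh(\pi\omega/4)}\qquad\text{for all }j\ge0 .$$

Choose $\omega$ so that $\sinh(\pi\omega/4)=\sqrt{M/N}$. Since $H_{j+1}\ge N$, inequality (8) gives, for all $M$ and $N$,

$$\mathcal E_{\rm pr}\le\frac{8N^2}{\pi M}\Big(1+\operatorname{arsinh}^2\sqrt{M/N}\Big).$$

When $N/L\to0$, the right side is $(2/\pi+o(1))N^2\log^2(M)/M$. ∎

### B. Probit Regression with Correlated Noise

When the noise is correlated, it can cancel across measurements, and (6) fails. The next theorem quantifies the largest possible gain.

**Theorem 2.** *For all $M\ge N\ge1$, we have*

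$$\mathcal E_{\rm cor}(M,N)\asymp N^2\kappa/M .$$

**Remark 2.** This order is attained by taking each measurement twice, with nearly opposite noise values. No other noise covariance improves on such pairs by more than a constant factor.

*Proof.* We first construct the design. For the lower bound, we replace (6) by a rank argument.

*Step 1 (Opposite Pairs):* The case $M=1$ is trivial. Otherwise, let $M'=\lfloor M/2\rfloor$ and take (14) with $\lambda=1/2$ and $k=\lceil\kappa\rceil$. We have $0<|v_r|\le\sin(\theta_r/2)$, and $\sin(\theta_r/2)\ge(2r-1)/(2n)$ for $r\le n$. By symmetry,

$$Z:=\sum_r|c_r||v_r|^{1/2}\le\frac1n\sum_{r=1}^n\Big(\frac{2n}{2r-1}\Big)^{3/2}\le5\sqrt n .$$

Independently for each of $M'$ pairs, draw $r$ with probability $|c_r||v_r|^{1/2}/Z$ and a uniform direction $\mathbf u$. Both measurements of the pair use

$$\mathbf d=\frac{v_r\mathbf u}{\sqrt{1-v_r^2}},\qquad \mathbf a=\frac{NZ\operatorname{sign}(c_r)}{2M'|v_r|^{1/2}}\,\mathbf u .$$

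Their noise values are $w$ and $-w$, with $w$ standard normal and independent across pairs. A leftover row receives weight zero.

The four terms of the double sum in (3) that belong to one pair add up to

$$\|\mathbf a\|^2\big(\pi+2\arcsin(2v_r^2-1)\big)=4\|\mathbf a\|^2\arcsin|v_r|\le2\pi\|\mathbf a\|^2|v_r| .$$

The other terms average as in the proof of (8). The mean MSE is therefore at most $B(\nu)+\pi N^2Z^2/(2M')=O(N^2\kappa/M)$. Adding a small multiple of $\mathbf I$ makes $\mathbf C_{\mathbf w}$ invertible and changes (3) arbitrarily little.

*Step 2 (Bernstein Coefficients):* Let $p$ be a polynomial of degree at most $k$, let $n\ge4k^2$, and write $p(t)=\sum_{i=0}^n\beta_i\binom nit^i(1-t)^{n-i}$. We need the estimate

$$|\beta_i|\le2\|p\|_\infty, \tag{16}$$

where the supremum is over $[0,1]$.

The Bernstein operator of order $n$ is a bijection on polynomials of degree at most $k$. Hence $\beta_i=f(i/n)$ for some polynomial $f$ of degree at most $k$. Put $t=(1-\cos\theta)/2$, so that

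$$\frac{d^2}{d\theta^2}f(t)=t(1-t)f''(t)+\tfrac12f'(t)\cos\theta .$$

Bernstein's inequality bounds the left side in absolute value by $k^2\|f\|_\infty$. Markov's inequality gives $|f'|\le2k^2\|f\|_\infty$. Thus $t(1-t)|f''(t)|\le2k^2\|f\|_\infty$.

Let $0<t<1$ and $s\in[0,1]$. For $\sigma$ strictly between $t$ and $s$, concavity gives $\frac{|s-\sigma|}{\sigma(1-\sigma)}\le\frac{|s-t|}{t(1-t)}$. Taylor's formula with integral remainder yields

$$|f(s)-f(t)-f'(t)(s-t)|\le2k^2\|f\|_\infty\frac{(s-t)^2}{t(1-t)} .$$

Averaging over $ns\sim\operatorname{Bin}(n,t)$ gives $\|p-f\|_\infty\le2k^2\|f\|_\infty/n\le\|f\|_\infty/2$. This proves (16).

*Step 3 (Rank Bound):* Consider any design, noise covariance, and linear estimator, with the notation of (4) and (5). Let $k=\max\{1,\lfloor\kappa/100\rfloor\}$. The Fejér kernel defines a polynomial $q$ of degree $k-1$ through

$$q(\sin^2\theta)=\frac{\sin^2k\theta}{k\sin^2\theta}.$$

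On $[0,1]$, we have $0\le q(t)\le k$ and $tq(t)\le1/k$. Hence $g(\rho)=\rho q(\rho^2)$ satisfies $|g|\le1$ on $[-1,1]$ and $g'(0)=k$. Moreover, $\|g\|_*^2\le eM$. This follows from (12) if $k\ge2$, and from $\|g\|_*^2=N$ if $k=1$.

Fix $n\ge4k^2$, and let $\beta_i$ be the Bernstein coefficients of $q$ of order $n$. The coefficient of $tq(t)$ of order $n+1$ and index $i+1$ is $\beta_i\frac{i+1}{n+1}$. Applying (16) to both polynomials and multiplying the two bounds gives

$$\beta_i^2\,\frac{i+1}{n+1}\le4. \tag{17}$$

Let $\boldsymbol\Pi_i^n$ be the sum of all $n$-fold tensor products with $i$ factors $\mathbf P$ and $n-i$ factors $\mathbf I-\mathbf P$. These are mutually orthogonal projectors that sum to the identity. On $V^{\otimes(n+1)}$, define

$$\mathbf T=\mathbf P\otimes\sum_{i=0}^n\beta_i\boldsymbol\Pi_i^n,\qquad \mathbf X=\sum_m\mathbf b_m^{\otimes(n+1)}\big(\mathbf a_m\otimes\mathbf b_m^{\otimes n}\big)^T .$$

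The matrix $\mathbf X$ has rank at most $M$, and $\|\mathbf X\|=\|\mathbf S_n\|$. Furthermore,

$$\operatorname{tr}(\mathbf T\mathbf X)=\sum_m(\mathbf a_m^T\mathbf P\mathbf b_m)\,q(\rho_m^2)=N\int g\,d\nu .$$

Every column $\mathbf v$ of $\mathbf X$ is a symmetric tensor. The $\binom{n+1}{i+1}$ orthogonal components of $\boldsymbol\Pi_{i+1}^{n+1}\mathbf v$ therefore have equal norms. Exactly $\binom ni$ of them have $\mathbf P$ as their first factor. By (17),

$$\|\mathbf T\mathbf v\|^2=\sum_i\beta_i^2\,\frac{i+1}{n+1}\,\|\boldsymbol\Pi_{i+1}^{n+1}\mathbf v\|^2\le4\|\mathbf v\|^2 .$$

A matrix $\mathbf Y$ of rank at most $M$ satisfies $|\operatorname{tr}\mathbf Y|\le\sqrt M\|\mathbf Y\|$. Hence $N|\int g\,d\nu|\le2\sqrt M\|\mathbf S_n\|$ for every $n\ge4k^2$.

Since $\sum_{n\ge4k^2}\gamma_n\ge1/(6k)$, equation (4) gives $N|\int g\,d\nu|\le\sqrt{24kM}\,\varepsilon$. Inequality (5) now yields $Nk\le(\sqrt{24kM}+\sqrt{eM})\,\varepsilon$, and therefore

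$$\mathcal E_{\rm cor}\ge\frac{N^2k}{43M}. \tag{18}$$

As $k\ge\kappa/200$, the proof is complete. ∎

### C. Logistic Regression

Logistic noise is set aside in [1] for lack of closed-form moments. The optimal rate can be found without them.

**Theorem 3.** *For each $N$, there are constants $c,C>0$ such that, for all sufficiently large $M$,*

$$c\,\frac{\log^3M}{M}\le\mathcal E_{\rm lg}(M,N)\le C\,\frac{\log^3M}{M}.$$

*Proof.* Here $\mathbb E[y_m|\mathbf x]=\tanh(\mathbf d_m^T\mathbf x/2)$. In this proof, constants may depend on $N$ and change from line to line.

*Step 1 (Upper Bound):* Assigning $\lfloor M/N\rfloor$ rows to each coordinate reduces the problem to $N=1$. Take (14) with $\lambda=1/2$ and $k=\lceil L\rceil$, so that $A\le4k$. Let $R=2\sqrt L$.

Draw independent indices $r_m$ with probabilities $|c_r|/A$. Use the rows $d_m=2v_{r_m}/R$ and the estimator $\frac{RA}{M}\sum_m\operatorname{sign}(c_{r_m})y_m$. Given $x$, its variance over the design and the noise is at most $R^2A^2/M=O(L^3/M)$. Its mean is $F(x)=R\sum_rc_r\tanh(v_rx/R)$.

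The absolute values of the nonlinear Taylor coefficients of $\tanh$ sum to $\tan1-1<1$. For $|x|\le R$, the moment bounds following (14) thus give $|F(x)-x|\le R(2k-1)4^{-k}\le R/\sqrt M$. For $|x|>R$, we use $|F(x)-x|\le(1+A)|x|$ and $\mathbb E[x^2;|x|>R]\le3e^{-R^2/4}\le3/M$. The mean MSE is therefore $O(L^3/M)$.

*Step 2 (Restriction to a Ray):* Consider any design and linear estimator with MSE $\varepsilon^2$. We may assume $\varepsilon^2\le L^3/M$. Write $\mathbf x=t\mathbf u$ with $t=\|\mathbf x\|$, which is independent of $\mathbf u$. Fix a direction $\mathbf u$ for which the conditional MSE is at most $\varepsilon^2$.

Let $\mathbf u^T\mathbf W\mathbf y=\sum_m\alpha_my_m$ and $s_m=\mathbf d_m^T\mathbf u$. After changing signs, we may assume $s_m\ge0$. The conditional mean of this estimate of $t$ is

$$F(t)=\sum_m\alpha_m\tanh(s_mt/2).$$

The density of $t$ is at least $ce^{-t^2/2}$ for $t\ge1$. For $t\le1$, the conditional variance of $y_m$ is at least $e^{-s_m}$. The bias–variance decomposition and Cauchy–Schwarz give

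$$\int_1^\infty(F(t)-t)^2e^{-t^2/2}dt\le C\varepsilon^2,\qquad \Lambda:=\sum_m|\alpha_m|e^{-s_m/2}\le C\sqrt M\,\varepsilon . \tag{19}$$

It suffices to prove that $\Lambda\ge cL^{3/2}$.

*Step 3 (A Bounded Analytic Function):* Write $F=F_+-F_-+F_0$. The function $F_\pm$ is the sum of $|\alpha_m|\tanh(s_mz/2)$ over the indices with $s_m\le1$ and $\pm\alpha_m>0$. The function $F_0$ contains the terms with $s_m>1$.

On the half-plane $\Omega=\{\operatorname{Re}z>1\}$, we have $\operatorname{Re}F_\pm\ge0$. At real points of $\Omega$, we have $0\le F_\pm\le2\Lambda$. For $s>1$ and $z\in\Omega$, we have $|\tanh(sz/2)-1|\le4e^{-s}$, so $F_0$ stays within $4\Lambda$ of a constant. By (19), $|F(t)|\le C$ for some $t\in(1,2)$. Hence there is a number $K$ with $1\le K\le C(1+\Lambda)$ such that $|F_0|\le K$ on $\Omega$ and $F_\pm\le K$ on $(1,\infty)$.

Using principal square roots, define

$$Q(z)=\sqrt{F_+(z)+K}+\sqrt{F_-(z)+z},\qquad h(z)=\frac{F(z)-z}{6Q(z)^2}.$$

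Both radicands have real part at least one. Since $\operatorname{Re}\sqrt\zeta\ge\sqrt{|\zeta|/2}$ when $\operatorname{Re}\zeta\ge0$,

$$|Q|^2\ge\tfrac12\big(|F_++K|+|F_-+z|\big)\ge1 .$$

Also $|F_0-K|\le2|F_++K|$, so $|F-z|\le3|F_++K|+|F_-+z|$. It follows that $h$ is analytic on $\Omega$ with $|h|\le1$.

For real $t\ge4K$, we have $|F(t)-t|\ge t/2$ and $Q(t)^2\le4t$. Thus,

$$|h(t)|\ge1/48\qquad\text{for }t\ge4K. \tag{20}$$

*Step 4 (Maximum Principle):* Let $b=\sqrt L/2$ and $J=[1+b,1+2b]$, with $M$ large enough that $b\ge1$. By (19), $\int_J|h|^2\le M^{-1/2+o(1)}$. Cauchy's estimate gives $|h'|\le1$ on $J$, so $\max_J|h|^3\le8\int_J|h|^2$. Hence $\log|h|\le-L/7$ on $J$ for large $M$.

We now apply the classical two-constants argument with the Green potential

$$G(z)=\frac1b\int_b^{2b}\log\Big|\frac{z-1+s}{z-1-s}\Big|\,ds .$$

This function is continuous on $\overline\Omega$ and harmonic on $\Omega\setminus J$. It vanishes on $\partial\Omega$ and at infinity, and it is at most $1+\log8<4$ on $J$. The maximum principle for subharmonic functions gives $\log|h|\le-LG/28$ on $\Omega\setminus J$.

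At $t=\max\{4K,2+2b\}$, we have $G(t)\ge2b/t$. Together with (20), this yields $t\ge L^{3/2}/(28\log48)$. Since $2+2b=o(L^{3/2})$, we obtain $K\ge cL^{3/2}$, and hence $\Lambda\ge cL^{3/2}$. ∎

**Remark 3.** Whitening transfers the orders in Theorems 1–3 to any invertible prior covariance. The lower and upper bounds are multiplied by its smallest and largest eigenvalue, respectively.

## III. Comparisons

We now compare these limits analytically with the designs and the nonlinear benchmark used in the experiments of [1].

### A. Designs with Equal Row Norms

The synthetic experiments of [1] give all rows the same norm and vary the signal-to-noise ratio. This restriction costs a polynomial factor, even after optimal tuning.

**Corollary 4.** *Let $\mathbf C_{\mathbf w}=\mathbf I$ and $\eta=N^2/M\le1$. Over all designs whose rows have a common norm, of any value, the infimum of the L-MMSE error is $\asymp\eta^{2/3}$.*

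*Proof.* Let $s$ be the common value of $\rho_m^2$. For $\nu=s^{-1/2}\delta_{\sqrt s}$, the design behind (8) has equal row norms and mean MSE at most $3s^2+\pi\eta/(2s)$. Taking $s=\eta^{1/3}/2$ gives the upper bound.

For the lower bound, first let $s\ge\eta^{1/3}/2$. The function $g(\rho)=\rho-\rho^3/s$ vanishes at every $\rho_m$, and $\|g\|_*^2=N+2N(N+2)/s^2\le7N^2/s^2$. By (5), $\varepsilon^2\ge s^2/7$.

If $s<\eta^{1/3}/2$, we apply (5) and (6) with $g(\rho)=\rho$. This gives $N\le(\sqrt N+\sqrt{4Ms/\pi})\,\varepsilon\le2N\eta^{-1/3}\varepsilon$. ∎

### B. The Posterior Mean Estimator

**Lemma 5.** *For standard probit or logistic noise and all $M\ge N$, some design gives the PM an MSE of at most $CN^2/M$, where $C$ is an absolute constant.*

*Proof.* As before, it suffices to treat $N=1$. Draw the $d_m$ independently and uniformly from $(0,1)$. Let $f(x)=\mathbb E[y_m|x]$, where the expectation includes $d_m$. If $p$ is the noise density, then $f'(x)=2\int_0^1s\,p(sx)\,ds\ge c(1+|x|)^{-2}$. Integration gives

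$$|x'-x|\le C(1+|x|)(1+|x'|)\,|f(x')-f(x)| .$$

Let $\bar y$ be the average of the $y_m$, and put $\Delta=|\bar y-f(x)|$. Choose $\hat x\in[-\sqrt M,\sqrt M]$ so that $f(\hat x)$ is closest to $\bar y$.

If $|x|\le\sqrt M$, then $|f(\hat x)-f(x)|\le\Delta$. The displayed inequality first gives $1+|\hat x|\le(1+|x|)(1+2C\sqrt M\Delta)$. Applying it again gives

$$|\hat x-x|\le C(1+|x|)^2\Delta\,(1+2C\sqrt M\Delta).$$

If $|x|>\sqrt M$, then $|\hat x-x|\le2x^2/\sqrt M$.

Uniformly in $x$, we have $\mathbb E[\Delta^2|x]\le1/M$ and $\mathbb E[\Delta^4|x]=O(M^{-2})$. The mean MSE is thus $O(1/M)$. Some realization of the design attains this bound, and the PM does at least as well as $\hat x$. ∎

## IV. Conclusions

In fixed dimension, no design lets a linear estimator reach the rate $1/M$ that is available to the posterior mean. The unavoidable loss is of order $\log M$ with optimally correlated Gaussian noise, $\log^2M$ in standard probit regression, and $\log^3M$ in logistic regression. For the probit model, $\kappa$ takes the place of $\log M$ in general dimension. We have not determined the leading constants in Theorems 2 and 3, the constant in Theorem 1 when $\kappa$ is bounded or $N\asymp\log M$, or the dependence on $N$ for logistic noise.

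## References

[1] A. S. Lan, M. Chiang, and C. Studer, "Linearized binary regression," arXiv:1802.00430, 2018.

[2] Y. Li, C. Tao, G. Seco-Granados, A. Mezghani, A. L. Swindlehurst, and L. Liu, "Channel estimation and performance analysis of one-bit massive MIMO systems," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] B. Fesl, M. Koller, and W. Utschick, "On the mean square error optimal estimator in one-bit quantized systems," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[4] M. Ding, I. Atzeni, A. Tölli, and A. L. Swindlehurst, "On optimal MMSE channel estimation for one-bit quantized MIMO systems," *IEEE Trans. Signal Process.*, vol. 73, 2025.

[5] M. Ding, P. Dharmawansa, I. Atzeni, and A. Tölli, "The effect of noise correlation on MMSE channel estimation in one-bit quantized systems," arXiv:2601.12482, 2026.

[6] C. Thrampoulidis and A. S. Rawat, "The generalized Lasso for sub-Gaussian measurements with dithered quantization," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

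[7] H. Taheri, R. Pedarsani, and C. Thrampoulidis, "Fundamental limits of ridge-regularized empirical risk minimization in high dimensions," arXiv:2006.08917, 2020.

[8] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," in *Proc. ICML*, 2023; arXiv:2212.13468.

[9] A. Khare, "Sharp nonzero lower bounds for the Schur product theorem," *Proc. Amer. Math. Soc.*, vol. 149, 2021.

[10] V. N. Murty and W. J. Studden, "Optimal designs for estimating the slope of a polynomial regression," *J. Amer. Statist. Assoc.*, vol. 67, 1972.

[11] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[12] A. Zygmund, *Trigonometric Series*, vol. II. Cambridge Univ. Press, 1959.

[13] R. P. Boas, *Entire Functions*. Academic Press, 1954.

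[14] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
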